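# Mass splitting in the fully discrete generalized Euler equations under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a mesh with three sites, turning a fluid upside down with least action forces mass-splitting as soon as there are four timesteps. We ask which finer meshes admit an optimizer of Monge form. For four and five timesteps we solve the problem exactly on every sufficiently fine mesh with an odd number of sites. It follows that mass-splitting is forced outside a set of meshes of density zero. For four timesteps this exceptional set is nevertheless infinite: it contains every large mesh whose number of sites is a Pell number of odd index.

## 1 Introduction

In Arnold's picture [Ar66], an ideal incompressible fluid follows a geodesic of volume-preserving maps. Brenier's relaxation [Bre89], the generalized Euler equations, lets each particle spread over many trajectories. When time and space are both discretized,

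- Brenier's problem becomes a linear program of multi-marginal optimal transport type;
- Arnold's problem becomes the corresponding integer program, over sequences of permutations of the mesh.

Friesecke [Fri26] showed that the two values differ when a mesh of three sites is reversed in $N\ge4$ steps. On finer meshes he observed numerically that splitting persists, interrupted now and then by a Monge solution, and he left a rigorous treatment open. This suggests a question: *which meshes admit a Monge solution, and do they die out under refinement?*

The answer is arithmetic. For meshes with an odd number $M$ of sites we prove the following.

- For $N=4,5$ and large $M$, the least action and the optimal plans have an explicit description.
- For $N=4,5$, only $O(X^{2/3+\epsilon})$ of the meshes with $M\le X$ admit a Monge optimizer.
- For $N=4$, a Monge optimizer exists for all large $M$ in the sequence $5,29,169,985,\dots$ of integers for which $2M^2-1$ is a square.

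## 2 The generalized Euler equations on a mesh

### 2.1 Formulation; Monge versus Kantorovich

Let $K\ge1$, $\Omega_K=\{-K,\dots,K\}$ and $M=2K+1$. To incorporate the endpoint map $x\mapsto-x$, define a *path* to be a sequence $\omega:\mathbb Z\to\mathbb Z$ with $\omega_{n+N}=-\omega_n$. Sums over the time index $n$ run over $0,\dots,N-1$.

A *plan* is a nonnegative function $\gamma$ on the paths with values in $\Omega_K$ such that
$$\sum_{\omega:\ \omega_n=m}\gamma(\omega)=1\qquad\text{for all } n \text{ and all } m\in\Omega_K .$$
Thus $\gamma/M$ is a probability measure with uniform marginals. The problem is
$$V(K)=\min_\gamma C[\gamma],\qquad C[\gamma]=\sum_\omega c(\omega)\gamma(\omega),\qquad c(\omega)=\sum_n(\omega_{n+1}-\omega_n)^2 .$$

Suppose that at some time each site lies on only one charged path. Then every charged path has mass $1$, so the same holds at all times. We call such a plan *Monge*; its cost is an integer. Every other plan is everywhere mass-splitting in the sense of [Fri26].

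### 2.2 Previous results

In continuous space and time the optimizer is a superposition of harmonic oscillations [Bre89]. It reappears in the theory of sorting networks [RVV19]. In discrete time and continuous space, non-Monge optimizers are given in [PV21] for related cyclic costs, and in [Fri26] for the reversal with $N=3$.

On finite sets with uniform marginals, Birkhoff's theorem provides Monge optimizers for two marginals. This fails for three or more [Fri19, EP24]. For the present problem, [Fri26] proves $V(1)=4N/(N-1)$ and shows that splitting is forced when $K=1$ and $N\ge4$. I know of no earlier rigorous result on forced splitting for $K>1$.

### 2.3 Two elementary regimes

**Proposition 2.1.** *a) If $N=3$, every mesh has a Monge optimizer.*

*b) If $N>M$, every optimizer is mass-splitting.*

**Proof.** a) As in [Fri26], $c(\omega)=\sum_n\omega_n^2+(\omega_0-\omega_1+\omega_2)^2$. The first term contributes the same amount to every plan. The second vanishes on the Monge plan with $(\omega_0,\omega_1,\omega_2)=(m,2m+K,m+K)$ for $m\le0$ and $(m,2m-K-1,m-K-1)$ for $m>0$.

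b) For a permutation $\sigma$ of $\Omega_K$, the sum $\sum_m(\sigma(m)-m)^2$ is twice the sum of $m'-m$ over the inverted pairs $m<m'$ [DS51]. Every pair of particles must change order, so a Monge plan costs at least $M(M-1)$.

Put $W=2KN/(N-1)<M$. For $1\le m\le K$, let $\omega^m$ descend from $K$ to $-K$ in unit steps, pausing for $N-2K$ steps at $m$. In a full period $2N$ it visits each interior site twice and each of $\pm K$ once, with $N-2K$ further visits to each of $\pm m$.

Spread evenly over the $2N$ time shifts of $\omega^m$ the mass $(2N-2W)/(N-2K)$ if $m<K$, and $(2N-W)/(N-2K)$ if $m=K$. These masses add up to $W$ and fill every nonzero site. Mass $M-W$ on the zero path completes a plan, of cost $2KW<M(M-1)$. ∎

## 3 Why does the mass split on a fine mesh? An arithmetic mechanism

From now on $N\in\{4,5\}$. Put $\theta=\pi/N$, $\beta=2\cos\theta$, $\beta'=2\cos3\theta$ and $D=\beta-\beta'$. Then $\beta,\beta'$ are the roots of $t^2-bt-a$, where
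$$(\beta,a,b,D)=(\sqrt2,\,2,\,0,\,\sqrt8)\ \text{ if }N=4,\qquad (\beta,a,b,D)=(\tfrac{1+\sqrt5}2,\,1,\,1,\,\sqrt5)\ \text{ if }N=5 .$$
Write $\|x\|$ for the distance from $x$ to $\mathbb Z$, and $[\beta m]$ for the integer nearest to $\beta m$. For $|\alpha-\beta|\le\frac18$ define
$$\Phi_K(\alpha)=N\sum_{m\in\Omega_K}\Big(2m^2+\frac{\|\alpha m\|^2-(\alpha^2+a)m^2}{2\alpha-b}\Big).$$
Call a path *$\alpha$-harmonic* if
$$|\omega_{n-1}+\omega_{n+1}-\alpha\,\omega_n|\le\tfrac12\quad\text{for all }n .$$
This is the time-discrete Euler equation with pressure $(2-\alpha)x^2/2$, rounded to the mesh. Such recurrences are known in dynamics as discretized rotations [ABPS08].

**Theorem 3.1.** *Let $N\in\{4,5\}$.*

*a) For all sufficiently large $K$ we have $V(K)=\max_{|\alpha-\beta|\le1/8}\Phi_K(\alpha)$. There is a maximizer $\alpha_K=\beta+O(K^{-2}\log K)$, and a plan is optimal if and only if all its charged paths are $\alpha_K$-harmonic.*

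*b) For every $\epsilon>0$, the number of $K\le X$ for which a Monge optimizer exists is $O(X^{2/3+\epsilon})$.*

*c) If $N=4$, $2M^2-1$ is a square and $M$ is sufficiently large, then a Monge optimizer exists.*

For comparison, $\Phi_1(3/2)$ equals $16/3$ for $N=4$ and $5$ for $N=5$. These are the values found in [Fri26].

In this section we prove the lower bound in a), locate $\alpha_K$, and deduce b) from a). Section 4 completes a), and Section 5 proves c). Unnamed constants $c,C>0$ do not depend on $K$.

The *state* of a path at time $n$ is $p_n=(\omega_n,y_n)\in\mathbb Z^2$, where $y_n=(T\omega)_n:=\omega_{n-1}+\omega_{n+1}$. Define
$$q(m,y)=y^2-bmy-am^2=(y-\beta m)(y-\beta' m).$$
Put $s(\omega)=0$ if $N=4$, and $s(\omega)=\sum_n(-1)^n\omega_n$ if $N=5$. Antiperiodicity gives $((T^2-bT-a)\omega)_n=(-1)^ns(\omega)$. Multiply by $\omega_n$, sum, and use the symmetry of $T$. This yields the conservation law
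$$\sum_n q(p_n)=s(\omega)^2. \tag{1}$$

**Lemma 3.2.** *For all $K\ge1$ and $|\alpha-\beta|\le\frac18$, every plan satisfies $C[\gamma]\ge\Phi_K(\alpha)$. Equality holds if and only if all its charged paths are $\alpha$-harmonic.*

**Proof.** With $\kappa=1/(2\alpha-b)>0$ we have
$$2m^2-my+\kappa\,q(m,y)=2m^2+\kappa\big((y-\alpha m)^2-(\alpha^2+a)m^2\big). \tag{2}$$
Since $c(\omega)=\sum_n(2\omega_n^2-\omega_ny_n)$, equations (1) and (2) give $C[\gamma]-\Phi_K(\alpha)=\kappa\sum_\omega e(\omega)\gamma(\omega)$, where
$$e(\omega)=\sum_n\big((y_n-\alpha\omega_n)^2-\|\alpha\omega_n\|^2\big)-s(\omega)^2 .$$
If $s=0$, then $e\ge0$, with equality exactly for $\alpha$-harmonic paths.

If $s\neq0$, then $N=5$, $\alpha>1.4$ and $\sum_n(-1)^n(y_n-\alpha\omega_n)=-(2+\alpha)s$. Cauchy–Schwarz gives
$$e\ge\big(\tfrac15(2+\alpha)^2-1\big)s^2-\tfrac54>0.$$
Such a path is not $\alpha$-harmonic, since that would give $e=-s^2$. ∎

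We use two classical facts about quadratic irrationals.

**(F1)** For $\vartheta\in\{\beta,1/D\}$, Liouville's inequality gives $\|k\vartheta\|\ge c/k$ for $k\ge1$. Hence at most $C(1+Y\eta)$ integers $|k|\le Y$ satisfy $\|k\vartheta\|\le\eta$.

**(F2)** Among $h$ consecutive integers $m$, the number with $\beta m$ in a given arc of $\mathbb R/\mathbb Z$ of length $\eta$ is $h\eta+O(\log 2h)$, uniformly [KN74, Ch. 2, Thm. 3.4].

Put $r(m)=[\beta m]-\beta m$. Integrating (F2) over arcs shows that a sum of $h$ consecutive values of $r$ is $O(\log2h)$. Summation by parts then gives
$$\sum_{j=1}^h j\,r(k+j)=O(h\log 2h)\quad\text{uniformly in }k. \tag{3}$$
In particular, the integer
$$E(K):=\sum_{m\in\Omega_K}q(m,[\beta m])=2\sum_{m=1}^K r(m)\big(Dm+r(m)\big) \tag{4}$$
is $O(K\log K)$.

**Lemma 3.3.** *For large $K$, the function $\Phi_K$ has a maximizer $\alpha_K$ with*
$$|\alpha_K-\beta|\le CK^{-2}\log K,\qquad 0\le\Phi_K(\alpha_K)-\Phi_K(\beta)\le CK^{-1}\log^2K. \tag{5}$$
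*There is an even function $\nu:\mathbb Z^2\to[0,1]$, supported in $\{|m|\le K,\ |y-\alpha_Km|\le\frac12\}$, such that*
$$\sum_y\nu(m,y)=1\quad(m\in\Omega_K),\qquad\sum_p\nu(p)q(p)=0. \tag{6}$$
*If $E(K)=0$ we can, and do, take $\alpha_K=\beta$.*

**Proof.** By (2), $\Phi_K/N$ is the minimum of $\sum_m\big(2m^2-my(m)+\kappa q(m,y(m))\big)$ over integer functions $y$. The minimizers are the roundings of $\alpha m$ to nearest integers. So $\Phi_K/N$ is concave and piecewise linear in $\kappa$. Its one-sided slopes are the least and greatest values $q^-(\alpha),q^+(\alpha)$ of $\sum_mq(m,y(m))$ over these roundings. Both are attained by odd functions $y$, and both equal $E(K)$ at $\alpha=\beta$.

For $m\ge1$, raising $y$ from $[\beta m]$ by one increases $q(m,y)$ by at least $(D-2)m>0$. Lowering it by one decreases $q$ by at least this amount.

Let $t=AK^{-2}\log K$. In passing from $\beta$ to $\beta+t$, no rounding with $m\ge1$ goes down, and those with $r(m)<-\frac12+tm$ go up. By (F2), there are at least $(A/4-C)\log K$ of the latter in $(K/2,K]$. So $q^-(\beta+t)>0$ if the constant $A$ is large. In the same way $q^+(\beta-t)<0$.

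Hence the maximum is attained at some $\alpha_K$ within $t$ of $\beta$, with $q^-(\alpha_K)\le0\le q^+(\alpha_K)$. Concavity bounds the gain over $\Phi_K(\beta)$ by $C|E(K)|t$. For $\nu$, take a suitable convex combination of the indicator functions of the graphs of the two extreme odd roundings. ∎

**Proof of Theorem 3.1 b), given a).** Let $X$ be large, and let $K\in(X,2X]$ admit a Monge optimizer. Then $V(K)$ is an integer. By (2), $\Phi_K(\beta)\in\mathbb Z+NE(K)/D$, so a) and (5) give
$$\|NE(K)/D\|\le CX^{-1}\log^2X .$$
Since $|E(K)|\le CX\log X$, (F1) leaves only $O(\log^3X)$ possible values for $E(K)$.

It remains to bound how often $E$ takes one given value on $(X,2X]$. Put $H=X^{1/3}$. At most $X/H$ gaps between successive occurrences exceed $H$.

Suppose $E(K+h)=E(K)$ with $1\le h\le H$ and $K+h\le 2X$. By (3) and (4),
$$\Big|\sum_{j=1}^hr(K+j)\Big|\le CHX^{-1}\log X .$$
This sum is congruent to $-k\beta$ modulo $1$, where $k=h(2K+h+1)/2\le2HX$. By (F1) there are $O(H^2\log X)$ possible values of $k$. Each comes from $O(X^\epsilon)$ pairs $(h,K)$, because $h$ divides $2k$.

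So each value of $E$ occurs $O(X^{2/3+2\epsilon})$ times. Summing over the possible values and over dyadic ranges proves b). ∎

The mechanism can be summarized as follows.

- *Each site would like to use the harmonic acceleration, rounded to the mesh.*
- *The conservation law (1) requires the rounding errors to balance exactly, and they usually do not.*
- *The cheapest repair detunes the pressure until some sites are indifferent between two roundings, and divides their mass between the two.*

## 4 Construction of optimizers

Let $\Gamma$ be the lattice of paths with $s(\omega)=0$. We show that (6) is the only obstruction to realizing $\nu$.

**Proposition 4.1.** *There is $\delta\in(0,1)$ such that the following holds for large $K$. If $\chi:\mathbb Z^2\to[-\delta,\delta]$ is even and $\sum\nu\chi q=0$, then there is $\gamma:\Gamma\to[0,C/M]$ with*
$$\sum_{\omega:\ p_n=p}\gamma(\omega)=\nu(p)\big(1-\chi(p)\big)\qquad\text{for all }n,\ p .$$

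For $\chi=0$ this is a plan on $\alpha_K$-harmonic paths, so Theorem 3.1 a) follows from Lemma 3.2. General $\chi$ is needed in Section 5.

**Proof.** *Step 1: coordinates.* On $\Gamma$ we have
$$p_{n-1}+p_{n+1}=Bp_n,\qquad B(m,y)=(y,\,am+by). \tag{7}$$
The values $\omega_{-1},\dots,\omega_2$ parametrize $\Gamma$ freely, and hence so does $(p_0,p_1)\in\mathbb Z^2\times\mathbb Z^2$. By (7), the coefficients of $p_1$ in $p_1,\dots,p_{N-1}$ are $1,B,1$ for $N=4$ and $1,B,B,1$ for $N=5$.

Since $\det B=-a$, the map $\omega\mapsto(p_0,p_j)$ is a bijection onto $\mathbb Z^2\times\mathbb Z^2$ for $1\le j<N$, with one exception. In the *exceptional case* $N=4$, $j=2$, it is a bijection onto the pairs with $y_0\equiv y_2 \pmod 2$.

Put $e_n=(\cos n\theta,\sin n\theta)$ and
$$\xi(m,y)=\Big(\frac{y-\beta'm}{DK},\ 2(y-\beta m)\Big).$$
Then $q=\frac{DK}2\xi_1\xi_2$, and in these coordinates $B=\operatorname{diag}(\beta,\beta')$. By (7), each $\omega\in\Gamma$ determines $z,z'\in\mathbb R^2$ with
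$$\xi(p_n)=(z\cdot e_n,\ z'\cdot e_{3n}). \tag{8}$$
All the points (8) lie in $[-1,1]^2$ exactly when $z$ and $z'$ lie in the regular $2N$-gon
$$\Pi=\{z:|z|_\Pi\le1\},\qquad |z|_\Pi=\max_n|z\cdot e_n|.$$
So we are essentially prescribing the X-rays of a weighted octagonal or decagonal cut-and-project set; compare [BGHLL06].

Let $\mu$ be the uniform probability measure on $\mathcal X=[-1,1]^2\times\mathbb Z/a\mathbb Z$. For $p=(m,y)$ write $\hat p=(\xi(p),\,y\bmod a)$. By (5), $\xi(p)=(m/K,\,2(y-\alpha_Km))+o(1)$ whenever either side stays bounded. This has two consequences as $K\to\infty$.

**(E1)** If $\xi(p^K)\to x$, then eventually $\nu(p^K)=1$ when $x\in(-1,1)^2$, and $\nu(p^K)=0$ when $x\notin[-1,1]^2$.

**(E2)** The image of $\nu/M$ under $p\mapsto\hat p$ converges weakly to $\mu$. Indeed, $\nu(m,[\beta m])=1$ for all but $o(K)$ sites, and $(m/K,\ \beta m\bmod2)$ equidistributes by Weyl's theorem.

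*Step 2: a density on $\Pi$ with uniform projections.* For the hexagon, a density of this kind appears in [DGN17]. Let $t=\beta-1\in(0,1)$, $\lambda=\cot\theta\cot\frac\theta2$ and $\eta=2/\beta^2\le1$. Set $\phi=0$ on $(1,\infty)$, and define $\phi$ successively on $[t,1],[t^2,t],\dots$ by
$$\phi(x)=x^\lambda\Big(1+\lambda\eta\int_x^1u^{-\lambda-1}\phi(u/t)\,du\Big).$$
By induction, $\phi$ is continuous on $(0,1]$ and $0<\phi\le1$ there.

Fix $0<x<1$. Along the half-line $\{(x,v):v\ge0\}$, the norm $|\cdot|_\Pi$ equals $x$ up to $v=x\tan\frac\theta2$. It then grows with slope $\sin\theta$ up to the value $x/t$, and with slope $\sin2\theta$ afterwards. The integral of $\phi(|\cdot|_\Pi)$ over this half-line is therefore
$$x\phi(x)\tan\tfrac\theta2+\frac1{\sin\theta}\int_x^{x/t}\phi+\frac1{\sin2\theta}\int_{x/t}^\infty\phi .$$
Its derivative is $\tan\frac\theta2\,\big(x\phi'(x)-\lambda\phi(x)+\lambda\eta\,\phi(x/t)\big)=0$ almost everywhere.

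Let $\rho(z)$ be the multiple of $\phi(\min(|z|_\Pi,1))$ for which $\rho1_\Pi$ is a probability density, and set $\rho(0)=1$. Then $\rho$ is bounded, positive, continuous away from $0$, and invariant under rotation by $\theta$. Under $\rho1_\Pi$, each $z\cdot e_n$ is uniform on $[-1,1]$.

*Step 3: an approximate solution.* Take $z,z'$ with density $\rho1_\Pi$ and $\varepsilon_0,\varepsilon_1$ uniform in $\mathbb Z/a\mathbb Z$, all independent. Put $\varepsilon_{n+2}=\varepsilon_n$. Then
$$\Xi_n=(z\cdot e_n,\ z'\cdot e_{3n},\ \varepsilon_n)$$
is a stationary process with marginal $\mu$.

For $1\le j<N$, the pair $(\Xi_0,\Xi_j)=(x,x')$ determines $(z,z')$ linearly. Its density with respect to $\mu\otimes\mu$ is
$$k_j(x,x')=c_0\,(\rho1_\Pi)(z)\,(\rho1_\Pi)(z'),\qquad c_0=\frac{16}{\sin\theta\sin3\theta},$$
except that in the exceptional case it is zero when the parities differ. To check the constant, note that the Jacobian $|\sin j\theta\sin3j\theta|$ equals $\sin\theta\sin3\theta$ outside the exceptional case. In that case it is twice as large, which compensates for the parity condition. Put $A_jf(x)=\int k_j(x,x')f(x')\,d\mu(x')$.

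On $\Gamma$ define the shift-invariant weight
$$\gamma^0(\omega)=\frac{c_0}M\,\rho(z)\rho(z')\prod_n\nu(p_n).$$
Let $P=\{\nu>0\}$. For $p,p'\in P$, let $k_j^K(p,p')$ be the value of $c_0\rho(z)\rho(z')\prod_{n\ne0,j}\nu(p_n)$ on the path with $(p_0,p_j)=(p,p')$, or zero if there is no such path. Then
$$A_j^Kf(p):=\frac1{\nu(p)}\sum_{\omega:\ p_0=p}\gamma^0(\omega)f(p_j)=\frac1M\sum_{p'\in P}k^K_j(p,p')f(p')\nu(p').$$

Suppose $|f_K|\le1$ and the images of $f_K\nu/M$ converge weakly to $f\mu$. We claim that
$$A_j^Kf_K(p^K)\to A_jf(x)\qquad\text{whenever } p^K\in P,\ \hat p^K\to x . \tag{9}$$
Fix $x$. Consider those $x'$ for which $z=0$, or $z'=0$, or one of the points (8) with $1\le n<N$ lies on the boundary of $[-1,1]^2$. They lie on finitely many lines, because each coordinate of these points is a nonconstant affine function of the corresponding coordinate of $x'$.

Off these lines $k_j(x,\cdot)$ is continuous. By (E1), $k_j^K(p^K,p')-k_j(x,\hat p')\to0$ uniformly outside any neighbourhood of them. The kernels are uniformly bounded, and by (E2) small neighbourhoods of the lines carry little mass. This proves (9). The same observation and dominated convergence show that $A_jf$ is continuous on $\mathcal X$.

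Under $\gamma^0$, the distribution of states at each time is $\nu d_K$, where $d_K=A_1^K1$. Since $A_11=1$, (9) shows that $d_K\to1$ uniformly on $P$.

*Step 4: exact correction.* Let $\mathcal H_K$ be the space of even functions $f$ on $P$ with $\sum\nu fq=0$. For such $f$, the signed weight $\gamma^0(\omega)\sum_nf(p_n)$ is shift-invariant. Its distribution of states is $\nu L_Kf$, where
$$L_Kf=d_Kf+\sum_{j=1}^{N-1}A_j^Kf .$$
By (1), the distribution of states of any finitely supported shift-invariant weight on $\Gamma$ annihilates $q$. It is also even. Hence $L_K\mathcal H_K\subset\mathcal H_K$ and $d_K\in\mathcal H_K$. Moreover $1,\chi\in\mathcal H_K$. In Step 5 we prove
$$\|f\|_\infty\le C\|L_Kf\|_\infty\qquad(f\in\mathcal H_K,\ K\text{ large}). \tag{10}$$
So $L_K$ is invertible on $\mathcal H_K$. If $\delta$ is small and $K$ is large, the solution of $L_Kf=1-\chi-d_K$ satisfies $|f|\le1/N$. Then $\gamma=\gamma^0\cdot\big(1+\sum_nf(p_n)\big)$ has the required properties.

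*Step 5: proof of (10).* Otherwise there are $f_K\in\mathcal H_K$, along a sequence $K\to\infty$, with $\|f_K\|_\infty=1$ and $\|L_Kf_K\|_\infty\to0$. By (E2) we may assume that the images of $f_K\nu/M$ converge weakly to some $f\mu$ with $|f|\le1$.

The function $U=-\sum_jA_jf$ is continuous. By (9), $f_K(p^K)\to U(x)$ whenever $\hat p^K\to x$, also along subsequences. Therefore $U=f$ almost everywhere, $U$ is even, $\max|U|=1$, and $\int U\xi_1\xi_2\,d\mu=0$. By stationarity,
$$\mathbb E\Big(\sum_nU(\Xi_n)\Big)^2=N\int U\Big(U+\sum_jA_jU\Big)d\mu=0 .$$
Since $\rho>0$, it follows that
$$\sum_nU(z\cdot e_n,\ z'\cdot e_{3n},\ \varepsilon_n)=0\qquad\text{for all }z,z'\in\Pi\text{ and all }\varepsilon_0,\varepsilon_1. \tag{11}$$

If $N=4$, put $W=U(\cdot,1)-U(\cdot,0)$. In (11), vary $\varepsilon_0$ and take $z,z'$ parallel to $e_0$. This gives $W(\xi)+W(0)=0$ for all $\xi$, so $W=0$. Thus for both values of $N$, the function $U$ depends only on $\xi$.

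For each $j=1,\dots,N-1$, differentiate (11) as a distribution, either in $z$ orthogonally to $e_j$ or in $z'$ orthogonally to $e_{3j}$. Either derivative kills the $j$-th term. On the zeroth term it acts as a nonzero multiple of $\partial_1$ or $\partial_2$, respectively. So all derivatives of $U$ of order $N-1\le4$ vanish.

Being even, $U$ is a linear combination of $1,\xi_1^2,\xi_2^2$ and $\xi_1\xi_2$. Setting $z=0$ or $z'=0$ in (11) eliminates the first three, and orthogonality eliminates the last. This contradicts $\max|U|=1$. ∎

## 5 Monge solutions on infinitely many meshes

Let $N=4$. The first two Pell meshes can be treated by hand. For $M=5$ take $(\omega_0,\dots,\omega_3)=(1,2,2,1)$. For $M=29$ take
$$(2,5,5,2),\ (4,10,10,4),\ (6,14,14,6),\ (1,9,12,8),\ (8,12,9,1),\ (3,11,13,7),\ (7,13,11,3).$$
These paths are $\sqrt2$-harmonic. Together with their even time shifts and the zero path they form Monge plans, which are optimal by Lemma 3.2.

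For large $M$ we turn the fractional solution of Section 4 into an integral one. The strategy is borrowed from design theory [Kee14, BK21]: set aside a random reserve, cover almost everything else, and remove the error through a signed integer solution. We use the following case of a theorem of Molloy and Reed.

**Theorem** [MR00]. *If a $4$-uniform hypergraph has maximum degree $d$ and any two vertices share at most two edges, then its edges can be partitioned into $d+O(d^{3/4}\log^4d)$ matchings.*

**Proof of Theorem 3.1 c).** *Step 1: paths as squares.* Let $\ell=\sqrt{2M^2-1}$. The map $(m,y)\mapsto\zeta=m+i(\ell m-My)$ identifies $\mathbb Z^2$ with
$$\Lambda=\{m+im':\ m'\equiv\ell m \bmod M\}.$$
This is an ideal of $\mathbb Z[i]$ of norm $M$, since $\ell^2\equiv-1 \pmod M$. For $|m|\le K$ we have $|\sqrt2m-\ell m/M|<1/(2M)$. So the states $(m,[\sqrt2m])$, $m\in\Omega_K$, correspond to
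$$S=\{m+im'\in\Lambda:\ |m|,|m'|<M/2\}.$$
In these coordinates,
$$q=\frac{m'^2-m^2-2\ell mm'}{M^2},\qquad B\zeta=\frac{\ell-i}M\,\bar\zeta .$$
Thus $q(i\zeta)=-q(\zeta)$. As $iS=S$, we get $E(K)=0$, $\alpha_K=\sqrt2$ and $\nu=1_S$.

The ideal $B\Lambda$ has index $2$ in $\Lambda$, so it equals $(1+i)\Lambda$. Hence $J=(1+i)^{-1}B$ is a reflection preserving $\Lambda$. Put $S'=JS$. To a path with states $\zeta_n$ assign
$$(w_0,w_1,w_2,w_3)=(\zeta_0,\ J\zeta_1,\ -i\zeta_2,\ -iJ\zeta_3).$$
Then (7) reads $(1+i)w_1=w_0+iw_2$ and $(1+i)w_3=w_2+iw_0$. So paths correspond bijectively to *squares* with corners in $\Lambda$, listed clockwise and possibly degenerate.

Colour $w_0,w_2$ red and $w_1,w_3$ blue. Write $\langle w\rangle$ for the unit mass at $w$, and for a square $Q$ put
$$\partial Q=\langle w_0\rangle-\langle w_1\rangle+\langle w_2\rangle-\langle w_3\rangle .$$
Exchanging the colours changes the sign of $\partial Q$.

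A *packing* is a family of nondegenerate squares whose red corners are distinct points of $S$ and whose blue corners are distinct points of $S'$. Its *defect* is
$$g=1_S-1_{S'}-\sum_Q\partial Q,$$
which takes values in $\{0,\pm1\}$.

It suffices to find a packing with $g=0$. In that case the unused points of $S$ and of $S'$ coincide. Take the paths of $(w_0,w_1,w_2,w_3)$ and $(w_2,w_3,w_0,w_1)$ for each square, and the path of $(w,w,w,w)$ for each unused point. Every state in $S$ then occurs exactly once at each time, so this is an optimal Monge plan by Lemma 3.2.

Dividing by a generator, we assume $\Lambda=\mathbb Z[i]$. Then $S$ and $S'$ are the lattice points in two open square regions with centre $0$ and inradius $R=\sqrt M/2$. Both contain $O=\{w\in\mathbb Z[i]:|w|<R\}$. Every $\partial Q$, and also $1_S-1_{S'}$, annihilates the functions
$$1,\quad\operatorname{Re}w,\quad\operatorname{Im}w,\quad|w|^2. \tag{12}$$
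Hence so does every defect.

*Step 2: signed solutions.*

**Lemma 5.1.** *Let $g:\mathbb Z[i]\to\mathbb Z$ annihilate (12) and be supported in $|w|\le r_0$, where $r_0\ge2$. Then $g$ is a sum of $O(\|g\|_1\log^3r_0)$ terms $\partial Q$, with all $Q$ contained in $|w|\le Cr_0$.*

**Proof.** Products denote convolution, and $\Delta_u=\langle u\rangle-\langle0\rangle$. A *move*, written $\sim$, adds a bounded number of terms $\partial Q$. Clearly $\Delta_u\Delta_{iu}\sim0$.

Let $h_j$ denote a square whose $j$-th corner is $0$, and put $h_I=\sum_{j\in I}h_j$, adding squares corner by corner. In $\sum_{I\subset\{1,2,3\}}(-1)^{|I|}\partial h_I$ all corners except the zeroth cancel. What remains is $-\Delta_u\Delta_v\Delta_w$, where $u,w$ are arbitrary and $v$ is any multiple of $1+i$. If neither $u$ nor $v$ is such a multiple, substitute
$$\Delta_u=\Delta_1+\langle1\rangle\Delta_{u-1},\qquad\Delta_v=\Delta_i+\langle i\rangle\Delta_{v-i}.$$
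Thus $\Delta_u\Delta_v\Delta_w\sim0$ in all cases.

Since $\Delta_{u+v}=\Delta_u+\Delta_v+\Delta_u\Delta_v$, the product $\Delta_u\Delta_v$ is additive in each index up to a move. In particular $\Delta_{2u}\Delta_v\sim2\Delta_u\Delta_v\sim\Delta_u\Delta_{2v}$. Expanding $\Delta_{u+iu}\Delta_{u-iu}\sim0$ gives $\Delta_{iu}^2\sim\Delta_u^2$.

Translate the support of $g$ into $[0,2^n)^2$, where $2^n\le Cr_0$, and expand each point in binary digits $v\in\{2^k,2^ki\}$. In $O(n^2)$ moves, $\langle w\rangle$ becomes $\langle0\rangle+\sum_v\Delta_v$ plus the pairwise products of the $\Delta_v$. In $O(n)$ moves, each product becomes $0$, $\Delta_{2^k}^2$ or $2\Delta_{2^k}^2$ for some $k$. After $O(n^3\|g\|_1)$ moves we reach
$$\sum_{k<n}\big(c_k\Delta_{2^k}+c_k'\Delta_{2^ki}+c''_k\Delta_{2^k}^2\big),$$
with integer coefficients of total size $O(n^2\|g\|_1)$.

By (12), $\sum c_k2^k=\sum c'_k2^k=0$. Carrying upwards by $2\Delta_v=\Delta_{2v}-\Delta_v^2$, and using $\Delta_{iv}^2\sim\Delta_v^2$, therefore removes all $c_k$ and $c'_k$. Now (12) gives $\sum c''_k4^k=0$ for the new coefficients, and carrying by $4\Delta_v^2\sim\Delta_{2v}^2$ removes these too. The total amount carried is $O(n^2\|g\|_1)$. ∎

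Fix $\tau\in(0,\frac12)$ so small that for $r_0=7\tau R$ the squares in Lemma 5.1 lie in $|w|\le R/2$.

*Step 3: the reserve.* The same cancellation as above gives, for every square $Q$,
$$\sum_{I\subset\{0,1,2,3\}}(-1)^{|I|}\,\partial(Q+h_I)=0. \tag{13}$$
These sixteen squares have $32$ formal corners, namely corner $k$ of $Q+h_I$ for $k\notin I$. Each occurs twice, with opposite signs. We consider two *extension problems*, with the given squares lying in $|w|\le0.6R$:

- (i) $Q$ is given, and $h_0,\dots,h_3$ are free;
- (ii) $Q$ and $Q+h_0\ne Q$ are given, and $h_1,h_2,h_3$ are free.

A formal corner is *new* if it involves a free $h_j$.

Put each point of $O$ into a set $Z$ independently, with the probability $\delta$ of Proposition 4.1. Let $\psi(w)=1+(\sqrt2R-|w|)^2$. With probability tending to $1$, the following hold.

**(R1)** Each $w\in S\cup S'$ with $\psi(w)\ge M^{1/10}$ is a corner of at least $c\psi(w)$ otherwise disjoint nondegenerate squares whose other corners lie in $Z$ and have modulus at most $|w|/\sqrt2+2\tau R$.

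**(R2)** Each extension problem has at least $cM$ solutions whose new corners are distinct points of $Z$, no such point being shared by two solutions.

There are only polynomially many conditions. By Chernoff's inequality it is therefore enough to verify them with $O$ in place of $Z$.

For (R1), put $w_0=w$ and choose $w_2\equiv w \pmod{1+i}$ with $w_2\ne w$ and $|w_2|\le\tau(\sqrt2R-|w|)$. Then $|w_1|,|w_3|\le(|w|+|w_2|)/\sqrt2<R$. A point other than $w$ lies in at most three of these squares, so a fixed proportion of them can be chosen otherwise disjoint.

For (R2), let the free $h_j$ have side at most $R/100$. Each is a Gaussian integer multiple of a fixed unit square, and each new corner is a nonconstant affine function of the multipliers. So is the difference of two new corners, unless they have the same $k$ and the same free indices. In that case it is, up to sign, a nonzero corner of $h_0$. Forbidding one coincidence, or one point, therefore excludes a fraction $O(1/M)$ of the choices. Greedy selection gives $cM$ disjoint solutions.

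*Step 4: an almost complete packing.* Apply Proposition 4.1 with $\chi=\delta1_O$. This is allowed because $iO=O$; note also that $JO=O$. Give each nondegenerate coloured square the mean weight of its two paths. The weights are $O(1/M)$. At each red point of $S$ and each blue point of $S'$ they add up to $1-\delta1_O+O(1/M)$.

Discard the squares meeting $Z$, and divide each remaining weight by $1-\delta$ once for every corner in $O$. At a coloured point outside $Z$, the total weight now has mean $1+O(1/M)$. Each other point influences it by $O(1/M)$. By McDiarmid's inequality, with probability tending to $1$ all these totals are $1+O(M^{-1/3})$. Fix a set $Z$ for which this, (R1) and (R2) hold.

Keep each remaining square independently, with probability $\sqrt M$ times its weight. By Chernoff's inequality we obtain a $4$-uniform hypergraph on the coloured points outside $Z$, with all degrees $\sqrt M(1+O(M^{-1/5}))$. Two vertices share at most two edges. In the partition given by [MR00], each vertex is thus missed by a fraction $O(M^{-1/8}\log^4M)$ of the matchings.

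Points with $\psi\le t$ lie within distance $O(\sqrt t)$ of a corner of one of the two square regions. Hence $\sum_{S\cup S'}1/\psi=O(\log M)$. By averaging, one of the matchings leaves a set $Y$ of vertices uncovered with
$$\sum_{w\in Y}\frac1{\psi(w)}\le M^{-1/10}. \tag{14}$$
This matching is a packing. Its defect is supported in $Y$, and $|Y|\le M^{9/10}$.

*Step 5: moving the defect inwards.* Call a point of $Z$ *fresh* if it has not yet been used. List the points with $g\ne0$ in order of increasing $\psi$. By (14), the $k$-th has $\psi\ge kM^{1/10}$. Using (R1), cover each in turn, in its missing colour, by a square whose other three corners are fresh.

The new defect lies in $O$, where $\psi\ge cM$, so the procedure can be repeated. After a bounded number of rounds we have a packing whose defect is supported in $|w|\le7\tau R$. Both $\|g\|_1$ and the number of used points of $Z$ are $O(M^{9/10})$.

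*Step 6: removing the defect.* By Lemma 5.1, $g$ is a sum of $o(M)$ terms $\partial Q$, with $Q$ nondegenerate and contained in $|w|\le R/2$. Call their corners *old*, and regard them as no longer fresh. Old corners may be repeated or already occupied. We repair this in two rounds.

First, replace each term by the fifteen others in an identity (13), with distinct fresh new corners. Here and below, a negative term is read as a square with its colours exchanged. Each resulting square has at most one old corner.

Second, at each old point $w$, pair off red and blue occurrences. One occurrence remains if $g(w)=\pm1$, and it has the missing colour. None remains otherwise. Label the two squares of a pair so that $w$ is their zeroth corner. They come from different identities of the first round, so they contribute $\partial Q-\partial(Q+h_0)$ with $h_0\ne0$. Replace this by the fourteen other terms of (13), again with distinct fresh new corners. This removes both occurrences of $w$ and keeps the other six corners with their colours.

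Only $o(M)$ points of $Z$ ever cease to be fresh, so (R2) always supplies the required extension. The resulting squares still sum to $g$. They use each new point once in each colour, and each point of the support of $g$ once in its missing colour. Adding them gives a packing with zero defect. ∎

## 6 What remains open?

The thresholds in Theorem 3.1 a) and c) come from a compactness argument and are not explicit. For $N=4$, the number of meshes up to $X$ with a Monge optimizer lies between $c\log X$ and $O(X^{2/3+\epsilon})$. I have not determined its order, nor whether it is unbounded for $N=5$.

Meshes with an even number of sites, and the range $6\le N\le M$, are not treated here. Step 5 in Section 4 shows that for $N=4,5$ the law (1) is the only relation that has to be balanced. For $N=6$ there are further relations, and for $N\ge7$ the number $2\cos(\pi/N)$ is no longer quadratic.
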